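\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\exampleend}{\hfill$\triangle$}
\newcommand{\real}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\im}{\mathrm{Im}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dd}{\mathrm{d}}

\title{\LARGE \bf Sharp Limits to the High-Pass Effect in Networks\\
with Prescribed Functional Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stable linear stochastic networks with prescribed state and noise covariances are parametrized by a skew-symmetric matrix $S$. Casti et al.\ showed that a large $S$ lowers the power spectrum near zero frequency. We determine how far this effect extends when the noise is isotropic and the spectrum is summed over the nodes. First, every $S\neq0$ lowers the spectrum at all frequencies below $1/\sqrt3$ times the slowest decay rate of the network with $S=0$, and this constant is optimal. Second, no $S$ can put more energy in a frequency set of measure $2W$ than $S=0$ puts in $[-W,W]$. Third, the transfer of energy is not monotone. In suitable networks, multiplying $S$ by $\rho>1$ divides the energy above a cutoff by a factor arbitrarily close to $\rho$, and a larger factor never occurs. Monotonicity does hold, for any nonsingular noise covariance, once the state is whitened.
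\end{abstract}

\section{Introduction}

Resting-state brain activity is often summarized by two networks. Functional Connectivity (FC) records which regions fluctuate together. Effective Connectivity (EC) records which regions drive which others. In the linear version of the Dynamic Causal Model (DCM) \cite{friston}, the EC is the state matrix of a linear system excited by white noise.

Many ECs produce the same FC. Casti et al.\ \cite{casti} represent the FC by the steady-state covariance $\Sigma$ of the state, and parametrize the compatible ECs by a skew-symmetric matrix $S$. The choice $S=0$ gives the time-reversible network. One of their findings is a high-pass effect \cite[Thm.~4]{casti}. A large $S$ lowers the trace of the power spectral density on some neighborhood of zero frequency, and the trace vanishes pointwise when an invertible $S$ is scaled to infinity. Since $\Sigma$ fixes the total energy, they interpret this as a transfer of energy from low to high frequencies as $S$ grows.

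This leaves three questions. How wide is the neighborhood, uniformly in $S$? Does $S$ lower the energy below \emph{every} cutoff, and can the resonances it creates concentrate energy better than the reversible network does? Is the transfer monotone in the size of $S$?

\noindent\textbf{Contribution.} We answer these questions for isotropic noise, which is the DCM setting of \cite{casti}. Let $d_1$ be the slowest decay rate of the reversible network.
(i) The pointwise comparison holds for all $S\ne0$ and $|\omega|<d_1/\sqrt3$, and the constant cannot be increased (Theorem~\ref{thm:point}).
(ii) Among all $S$ and all frequency sets of measure $2W$, the energy is maximized by $S=0$ and $[-W,W]$, and only by them (Theorem~\ref{thm:main}). This is our main result. It gives the exact minimum of the high-frequency energy for every $\Sigma$ and every cutoff. The comparisons in (i) and (ii) can both fail for anisotropic noise.
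(iii) Along a ray $S=\alpha\bar S$, the energy $\eta(\alpha)$ above a cutoff is such that $\alpha\eta(\alpha)$ is nondecreasing. If the dimension and $\Sigma$ are free, this is the only constraint on compact intervals of $\alpha>0$, up to uniform approximation (Theorem~\ref{thm:back}). In particular, $\eta$ can fall by an arbitrarily large factor. In contrast, the energy of the whitened state always moves monotonically (Theorem~\ref{thm:white}).

\noindent\textbf{Related work.} The same family of systems is used to accelerate Gaussian diffusions \cite{hwang,lnp}. The reduction of the spectrum at $\omega=0$ is the known reduction of asymptotic variance by nonreversible drifts, see \cite{dlp}. The closest frequency-domain result is due to Dechant \cite{dechant}. For general Markov processes, he bounds the spectrum at every frequency by the reversible spectrum at $\omega=0$, and refines this to an envelope whose width depends on the irreversible drift. The bounds in (i) and (ii) do not depend on that drift, and compare the two networks at the same frequency or on sets of the same measure. Inequalities for operator monotone functions of accretive matrices \cite{bks} give such a comparison for Lorentzian frequency weights, but they lose a constant factor for a sharp cutoff (Remark~\ref{rmk:old}).

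The proof of (ii) uses the phases of a sectorial matrix, which are known to majorize the arguments of its eigenvalues, see \cite{phases}. Lemma~\ref{lem:log} strengthens that fact by complex interpolation, a standard route to trace inequalities, e.g., \cite{sbt}. Encoding a union of intervals in a rational function is a device going back to Boole and Loomis \cite{loomis}. The examples in (iii) use feedforward chains to synthesize a response, as in \cite{goldman}.

\noindent\textbf{Notation.} The imaginary unit is $\imath$, and $|\Omega|$ is the Lebesgue measure of $\Omega\subset\real$. For a square matrix $X$ we write $\re[X]:=(X+X^*)/2$ and $\im[X]:=(X-X^*)/(2\imath)$. The symbols $\succ,\succeq$ refer to the order of Hermitian matrices, $\|\cdot\|_F$ is the Frobenius norm, and $e_j$ is the $j$-th coordinate vector. For Hermitian $X$, $\Lambda_k(X)$ is the sum of its $k$ largest eigenvalues. By Ky Fan's principle, $\Lambda_k(X)$ is the maximum of $\tr[PX]$ over orthogonal projectors $P$ of rank $k$. All logarithms are principal.

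\section{Preliminaries}

Fix real $n\times n$ matrices $\Sigma,\Sigma_w\succ0$ and consider
\begin{equation}\label{eq:model}
\dot x(t)=Ax(t)+w(t),\qquad A=\Big(-\frac12\Sigma_w+S\Big)\Sigma^{-1},
\end{equation}
where $w$ is white noise with covariance $\Sigma_w$ and $S=-S^\top$ is real. These are exactly the Hurwitz stable systems with steady-state covariance $\Sigma$ \cite[Thm.~1]{casti}. The noise is \emph{isotropic} if $\Sigma_w=\sigma^2I$. The power spectral density and the \emph{energy} in a measurable set $\Omega\subset\real$ are
\begin{align*}
\Phi_S(\omega)&:=(\imath\omega I-A)^{-1}\Sigma_w(\imath\omega I-A)^{-*},\\
E_S(\Omega)&:=\frac1{2\pi}\int_\Omega\tr[\Phi_S(\omega)]\,\dd\omega .
\end{align*}

The whitened state $\Sigma^{-1/2}x$ has state matrix $-Z$, where $Z:=D-K$ and
\[
D:=\tfrac12\Sigma^{-1/2}\Sigma_w\Sigma^{-1/2},\qquad K:=\Sigma^{-1/2}S\Sigma^{-1/2}.
\]
Since $\re[Z]=D$, we have $\Phi_S=\Sigma^{1/2}\Psi_S\Sigma^{1/2}$ with
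\[
\Psi_S(\omega):=2\,\re\big[(Z+\imath\omega I)^{-1}\big]\succ0 .
\]
Therefore
\begin{equation}\label{eq:G}
E_S(\Omega)=\tr[\Sigma G_S(\Omega)],\quad G_S(\Omega):=\frac1{2\pi}\int_\Omega\Psi_S\,\dd\omega .
\end{equation}
The whitened state has unit covariance, so $G_S(\real)=I$ and $E_S(\real)=\tr[\Sigma]$ for all $S$.

We denote by $v_1\ge\dots\ge v_n$ the eigenvalues of $\Sigma$ and by $d_1\le\dots\le d_n$ those of $D$. The latter are the decay rates of \eqref{eq:model} for $S=0$. For isotropic noise, $D=\frac{\sigma^2}{2}\Sigma^{-1}$ and $d_j=\sigma^2/(2v_j)$.

\section{Role of $S$ at low frequencies}

We first look for a band on which every $S\neq 0$ lowers the spectrum. A planar rotation shows what can be expected.

\begin{example}{\em\bfseries(Planar rotation)}\label{ex:2d}
Let $n=2$, $\Sigma=I$, $\Sigma_w=2dI$ and $S=\alpha(e_1e_2^\top-e_2e_1^\top)$, $\alpha>0$. Then
\[
\tr[\Phi_S(\omega)]=\frac{2d}{d^2+(\omega-\alpha)^2}+\frac{2d}{d^2+(\omega+\alpha)^2}.
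\]
With $b:=d+\imath\omega$, this gives
\[
\tr[\Phi_0(\omega)-\Phi_S(\omega)]=\frac{4d\alpha^2(d^2+\alpha^2-3\omega^2)}{|b|^2\,|b^2+\alpha^2|^2}.
\]
At any frequency $|\omega|>d/\sqrt3$, a small enough $\alpha$ therefore raises the spectrum.\exampleend
\end{example}

No network with isotropic noise does worse than this one.

\begin{theorem}{\em\bfseries(Optimal band of attenuation)}\label{thm:point}
Consider \eqref{eq:model} with isotropic noise. For every $S\ne0$,
\[
\tr[\Phi_S(\omega)]<\tr[\Phi_0(\omega)]\quad\text{if } |\omega|<d_1/\sqrt3 .
\]
The constant $1/\sqrt3$ cannot be increased for any $n\ge2$.
\end{theorem}
\begin{proof}
After an orthogonal change of basis, $\Sigma$ and $D$ are diagonal. Let $B:=D+\imath\omega I=\diag(b_1,\dots,b_n)$ and $C:=K^\top B^{-1}K$. The matrices $(B-K)^{-1}$ and $(B+K)^{-1}$ are transposes of each other. Hence they have the same diagonal as their average, which is
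\[
(B+K)^{-1}B(B-K)^{-1}=(B+C)^{-1}.
\]
It follows that $\tr[\Phi_0(\omega)-\Phi_S(\omega)]=2\sum_jv_j\re[\delta_j]$, where $\delta_j:=b_j^{-1}-e_j^\top(B+C)^{-1}e_j$.

Fix $j$ and put $y:=(B+C)^{-1}Be_j$ and $z:=e_j-y$. Then $Bz=Cy$, so
\[
b_j^2\delta_j=e_j^\top Bz=(z+y)^*Bz=z^*Bz+(Ky)^*B^{-1}(Ky).
\]
Thus $\delta_j$ is a nonnegative combination of the numbers $b_j^{-2}b_l^{\pm1}$. If $|\omega|<d_1/\sqrt3$, then $|\arg b_l|<\pi/6$ for all $l$, and all these numbers have positive real part. So $\re[\delta_j]\ge0$, with equality only if $z=0$ and $Ky=0$, which forces $Ke_j=0$. Since $K\ne0$, some $\re[\delta_j]$ is positive.

For optimality, add $n-2$ decoupled nodes with decay rate $d$ to Example~\ref{ex:2d}.
\end{proof}

\section{Role of $S$ in the concentration of energy}

Outside the band of Theorem~\ref{thm:point} the two spectra may cross, and we compare their integrals instead. For $W>0$ let
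\[
g(d):=\frac1{2\pi}\int_{-W}^W\frac{2d}{d^2+\omega^2}\,\dd\omega=\frac2\pi\arctan\frac Wd .
\]

\begin{example}{\em\bfseries(Planar rotation, cont'd)}
The spectrum in Example~\ref{ex:2d} is a sum of two Lorentzians. Among sets of measure $2W$, a Lorentzian has its largest integral on the interval centered at its peak. Hence $E_S(\Omega)\le 2g(d)=E_0([-W,W])$ whenever $|\Omega|=2W$.\exampleend
\end{example}

For nonnormal $A$, the function $\tr[\Phi_S]$ need not be a sum of Lorentzians, and it is not determined by the eigenvalues of $A$. The conclusion of the example nevertheless persists.

\begin{theorem}{\em\bfseries(Sharp bound on the energy in a set)}\label{thm:main}
Consider \eqref{eq:model} with any $\Sigma_w\succ0$, and let $|\Omega|=2W\in(0,\infty)$. For every $S$ and $k=1,\dots,n$,
\begin{equation}\label{eq:maj}
\Lambda_k\big(G_S(\Omega)\big)\le\sum_{j=1}^kg(d_j),
\end{equation}
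and consequently
\begin{equation}\label{eq:energy}
E_S(\Omega)\le\sum_{j=1}^nv_j\,g(d_j).
\end{equation}
For isotropic noise, \eqref{eq:energy} reads
\begin{equation}\label{eq:iso}
E_S(\Omega)\le E_0([-W,W]),
\end{equation}
and equality holds if and only if $S=0$ and $\Omega=[-W,W]$ up to a null set.
\end{theorem}

We will write $\pi G_S(\Omega)$ as the imaginary part of a matrix logarithm, and estimate it with two lemmas. Let $T$ be a complex matrix with $\im[T]\succ0$. Its eigenvalues lie in the open upper half-plane, so $\log T$ is defined. Diagonalizing $\re[T]$ and $\im[T]$ by a common congruence gives
\begin{equation}\label{eq:phases}
T=X^*\diag(e^{\imath\theta_1},\dots,e^{\imath\theta_n})X,
\end{equation}
with $X$ invertible and $\pi>\theta_1\ge\dots\ge\theta_n>0$. The $\theta_j$ are the \emph{phases} of $T$ \cite{phases}.

\begin{lemma}{\em\bfseries(Phases majorize the logarithm)}\label{lem:log}
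If $\im[T]\succ0$, then $\Lambda_k(\im[\log T])\le\theta_1+\dots+\theta_k$ for all $k$.
\end{lemma}
\begin{proof}
From $\log T=\int_0^\infty[(1+t)^{-1}I-(T+tI)^{-1}]\,\dd t$ we get
\[
\im[\log T]=\int_0^\infty(T+tI)^{-1}\im[T](T+tI)^{-*}\dd t\succ0 .
\]
The same applies to $-T^*$, whose logarithm is $\imath\pi I+(\log T)^*$. Hence $0\prec\im[\log T]\prec\pi I$.

Write $T(X,\theta)$ for the right-hand side of \eqref{eq:phases}, now for any $\theta\in(0,\pi)^n$, ordered or not. Taking determinants shows that $\tr\,\im[\log T(X,\theta)]-\sum_j\theta_j$ is a multiple of $2\pi$. This difference is continuous in $\theta$ and vanishes when all $\theta_j$ are equal, so it vanishes identically. Therefore the function
\[
F(\theta):=\sup_{X\text{ invertible}}\Lambda_k\big(\im[\log T(X,\theta)]\big)
\]
satisfies
\begin{equation}\label{eq:crude}
0\le F(\theta)\le\min\Big\{k\pi,\ \sum_{j=1}^n\theta_j\Big\}.
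\end{equation}

We claim that $F$ is convex. Fix $\theta,\theta'\in(0,\pi)^n$, an invertible $X$ and an orthogonal projector $P$ of rank $k$. Let $\theta(\zeta):=(1-\zeta)\theta+\zeta\theta'$, where $\zeta=s+\imath t$ and $0\le s\le1$. The imaginary part of $\zeta$ can be absorbed in the congruence:
\[
T(X,\theta(\zeta))=T(X_t,\theta(s)),\quad X_t:=\diag\big(e^{t(\theta_j-\theta_j')/2}\big)X .
\]
Thus $\varphi(\zeta):=\exp\big(-\imath\,\tr[P\log T(X,\theta(\zeta))]\big)$ is analytic on a neighborhood of the strip $0\le s\le 1$, and
\[
\log|\varphi(\zeta)|=\tr\big[P\,\im[\log T(X_t,\theta(s))]\big]\le F(\theta(s))\le k\pi .
\]
Hadamard's three-lines theorem gives $\log|\varphi(s)|\le(1-s)F(\theta)+sF(\theta')$. Taking the supremum over $X$ and $P$ proves the claim.

Finally, let $\theta$ be ordered and $0<\varepsilon<\min\{\theta_n,\pi-\theta_1\}$. For $m=0,\dots,n$, let $\theta^{(m)}$ have its first $m$ entries equal to $\pi-\varepsilon$ and the others equal to $\varepsilon$. With $\theta_0:=\pi-\varepsilon$ and $\theta_{n+1}:=\varepsilon$, we have the convex combination
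\[
\theta=\sum_{m=0}^n\frac{\theta_m-\theta_{m+1}}{\pi-2\varepsilon}\,\theta^{(m)} .
\]
By \eqref{eq:crude},
\[
F(\theta^{(m)})\le\pi\min\{k,m\}+n\varepsilon\le\sum_{j\le k}\theta^{(m)}_j+2n\varepsilon .
\]
Convexity yields $F(\theta)\le\sum_{j\le k}\theta_j+2n\varepsilon$, and we let $\varepsilon\to0$.
\end{proof}

\begin{lemma}{\em\bfseries(Bound on each phase)}\label{lem:phase}
Let $\re[Y]\succeq D$ and $T:=I+2\imath WY^{-1}$. Then $\im[T]\succ0$, and the phases of $T$ satisfy $\theta_j\le\pi g(d_j)$ for all $j$.
\end{lemma}
\begin{proof}
We have $\im[T]=2WY^{-1}\re[Y]Y^{-*}\succ0$. Take $X$ as in \eqref{eq:phases}. The vectors $u$ with $XYu\in\mathrm{span}\{e_1,\dots,e_j\}$ form a subspace of dimension $j$. By the Courant--Fischer theorem, it contains a unit vector $u$ with $u^*Du\ge d_j$. Write $u^*Yu=a+\imath b$, so that $a\ge d_j$. The nonzero number
\[
q:=(Yu)^*T(Yu)=\|Yu\|^2+2Wb+2\imath Wa
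\]
is a nonnegative combination of $e^{\imath\theta_1},\dots,e^{\imath\theta_j}$, hence $\arg q\in[\theta_j,\pi)$. Since $\|Yu\|^2\ge a^2+b^2$ and $b^2+2Wb\ge-W^2$,
\[
\cot\theta_j\ge\frac{\re[q]}{\im[q]}\ge\frac{a^2-W^2}{2Wa}\ge\frac{d_j^2-W^2}{2Wd_j}.
\]
The last expression equals $\cot(2\arctan(W/d_j))$.
\end{proof}

\smallskip\noindent\emph{Proof of Theorem~\ref{thm:main}:}
The function $\Psi_S$ is bounded, and $\Omega$ can be approximated in measure by finite unions of intervals. So it suffices to prove \eqref{eq:maj} for $\Omega=\bigcup_{l=1}^m[a_l,b_l]$ with $a_1<b_1<\dots<a_m<b_m$. Consider the partial fraction expansion
\begin{align*}
f(z)&:=\prod_{l=1}^m\frac{z+\imath b_l}{z+\imath a_l}=1+\imath\sum_{l=1}^m\frac{c_l}{z+\imath a_l},\\
c_l&:=(b_l-a_l)\prod_{r\ne l}\frac{b_r-a_l}{a_r-a_l}>0 .
\end{align*}
Expanding at infinity gives $\sum_lc_l=2W$. For $\re[z]>0$ we have $\im[f(z)]>0$ and
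\[
\log f(z)=\imath\int_\Omega\frac{\dd\omega}{z+\imath\omega}.
\]
Indeed, both sides are analytic, have the same exponential, and vanish as $z\to+\infty$. Evaluating at $Z$, whose spectrum lies in this half-plane, we obtain
\begin{equation}\label{eq:key}
\pi G_S(\Omega)=\im[\log f(Z)].
\end{equation}

Now $f(Z)=I+2\imath WR$, where $R:=\sum_l\frac{c_l}{2W}R_l$ is a convex combination of the resolvents $R_l:=(Z+\imath a_lI)^{-1}$. These satisfy $\re[R_l]=R_l^*DR_l\succ0$. Hence $\re[R]\succ0$, and $R$ is invertible. Convexity of $y\mapsto y^*Dy$ also gives $\re[R]\succeq R^*DR$. For $Y:=R^{-1}$ this means
\[
\re[Y]=Y^*\re[R]\,Y\succeq D .
\]
Lemmas \ref{lem:log} and \ref{lem:phase}, applied to $T=f(Z)$ in \eqref{eq:key}, prove \eqref{eq:maj}.

Next, write $\Sigma=\sum_k(v_k-v_{k+1})P_k$, where $v_{n+1}:=0$ and $P_k$ projects onto $k$ leading eigenvectors of $\Sigma$. By \eqref{eq:G},
\begin{equation}\label{eq:abel}
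E_S(\Omega)\le\sum_{k=1}^n(v_k-v_{k+1})\Lambda_k(G_S(\Omega)),
\end{equation}
and \eqref{eq:energy} follows. For isotropic noise, $E_0([-W,W])=\tr[\Sigma g(D)]=\sum_jv_jg(d_j)$, which gives \eqref{eq:iso}.

Suppose that equality holds in \eqref{eq:iso}. Since $v_n>0$, \eqref{eq:maj} and \eqref{eq:abel} force $\tr[G_S(\Omega)]=\tr[g(D)]$. Let $u_1,\dots,u_n$ be an orthonormal basis in which $Z$ is triangular, with diagonal entries $\gamma_j+\imath\nu_j$. Then $\gamma_j=u_j^*Du_j$ and
\begin{align*}
\tr[G_S(\Omega)]&=\frac1\pi\sum_j\int_\Omega\frac{\gamma_j\,\dd\omega}{\gamma_j^2+(\omega+\nu_j)^2}\\
&\le\sum_jg(\gamma_j)\le\sum_ju_j^*g(D)u_j=\tr[g(D)].
\end{align*}
Equality in the first inequality requires $\Omega=[-\nu_j-W,-\nu_j+W]$ up to a null set for every $j$, so all $\nu_j$ have a common value $\nu$. The second is Jensen's inequality for the strictly convex function $g$, and equality requires each $u_j$ to be an eigenvector of $D$. A triangular matrix with diagonal Hermitian part is diagonal, so $K=-\imath\nu I$. As $K$ is real, $\nu=0$ and $S=0$.\hfill$\blacksquare$

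\begin{corollary}{\em\bfseries(Extremal properties of $S=0$)}\label{cor:ext}
For isotropic noise and every $S$, the following hold:
\begin{enumerate}
\item For every $W>0$, with equality only if $S=0$,
\[
E_S(\real\setminus[-W,W])\ge\frac2\pi\sum_{j=1}^nv_j\arctan\frac{\sigma^2}{2Wv_j}.
\]
\item If $\chi\ge0$ is a bounded nonincreasing function of $|\omega|$, then $\int\chi\,\tr[\Phi_S]\le\int\chi\,\tr[\Phi_0]$.
\item The entropy $-\int p_S\log p_S$ of the normalized spectrum $p_S:=\tr[\Phi_S]/(2\pi\,\tr[\Sigma])$ is at least that of $p_0$.
\end{enumerate}
\end{corollary}
\begin{proof}
For 1), subtract \eqref{eq:iso} from $\tr[\Sigma]$. For 2), integrate over $t$ the inequality $E_S(\{\chi>t\})\le E_0(\{\chi>t\})$. For 3), apply \eqref{eq:iso} to $\Omega=\{p_S>t\}$ to get $\int(p_S-t)_+\le\int(p_0-t)_+$ for all $t>0$. Integrating against $q(q-1)t^{q-2}\dd t$ gives $\int p_S^q\le\int p_0^q$ for $q>1$. Both sides equal one at $q=1$, and we compare their right derivatives there. This is legitimate because the densities are bounded and $O(\omega^{-2})$.
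\end{proof}

Point 2) applies, for instance, when all regions are observed through a common linear filter with nonincreasing gain. The total variance of the filtered signals is then largest at $S=0$.

\begin{remark}{\em\bfseries(Comparison with known bounds)}\label{rmk:old}
The case $k=1$ of \eqref{eq:maj} follows from von Neumann's inequality, and the case $k=n$ from the eigenvalue argument at the end of the proof. The intermediate values of $k$ are what allow the weight $\Sigma$ in \eqref{eq:G}. One could also try the standard inequality $\re[Y^{-1}]\preceq\re[Y]^{-1}$ for $\re[Y]\succ0$, see \cite[Lemma~2.5]{bks}. Bounding the indicator of $[-W,W]$ by $2W^2/(W^2+\omega^2)$, it gives
\begin{align*}
G_S([-W,W])&\preceq2W\,\re[(Z+WI)^{-1}]\\
&\preceq2W(D+WI)^{-1}\preceq\pi\,G_0([-W,W]).
\end{align*}
This holds for any noise covariance, at the price of a factor $\pi$. By the next example, some factor larger than one is unavoidable in that generality.
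\end{remark}

\begin{example}{\em\bfseries(Isotropy cannot be dropped)}\label{ex:aniso}
Let $n=3$, $\Sigma_w=2I$, $S=e_2e_3^\top-e_3e_2^\top$, and take any $\Sigma\succ 0$ with $\Sigma_{21}\ne0$. Then $\Phi_S(\omega)=2\Sigma\,\re[(I-S+\imath\omega\Sigma)^{-1}]\Sigma$. We have $Se_1=0$ and $\re[(I-S)^{-1}]=\diag(1,\frac12,\frac12)$. For $c:=\Sigma^{-1}e_1$, a Neumann expansion gives
\[
c^\top[\Phi_S(\omega)-\Phi_0(\omega)]c=(\Sigma_{21}^2+\Sigma_{31}^2)\,\omega^2+O(\omega^4).
\]
Now replace $x$ by $Vx$, where $V^\top V=cc^\top+\varepsilon I$. This transforms $\Sigma$, $\Sigma_w$ and $S$ by congruence and preserves the $d_j$. The trace of the spectrum becomes $c^\top\Phi_Sc+\varepsilon\,\tr[\Phi_S]$. Fix a small $W>0$ and then a small $\varepsilon>0$. The new network violates \eqref{eq:iso} for $\Omega=[-W,W]$, and the inequality of Theorem~\ref{thm:point} at $\omega=W$.\exampleend
\end{example}

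\section{Size of $S$ and transfer of energy}

So far we compared $S$ with $0$. We now fix a skew-symmetric $\bar S\ne0$ and a cutoff $W>0$, and compare different points of the ray $S=\alpha\bar S$, $\alpha\ge0$. Define the Hermitian matrices
\[
Q:=D^{-1},\qquad N:=\imath D^{-1/2}\Sigma^{-1/2}\bar S\,\Sigma^{-1/2}D^{-1/2},
\]
and $H:=\omega Q+\alpha N$. Then $Z+\imath\omega I=D^{1/2}(I+\imath H)D^{1/2}$, so
\begin{equation}\label{eq:pencil}
\Psi_{\alpha\bar S}(\omega)=2D^{-1/2}(I+H^2)^{-1}D^{-1/2}.
\end{equation}
For the whitened state, the transfer of energy described in \cite{casti} takes place across every cutoff and at every $\alpha$.

\begin{theorem}{\em\bfseries(Monotone transfer after whitening)}\label{thm:white}
For any $\Sigma,\Sigma_w\succ0$, $\bar S\ne0$ and $W>0$, the function $\ell(\alpha):=\tr[G_{\alpha\bar S}([-W,W])]$ is strictly decreasing on $[0,\infty)$.
\end{theorem}
\begin{proof}
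By \eqref{eq:pencil}, $\tr[\Psi_{\alpha\bar S}]=2\,\partial_\omega\tr[\arctan H]$. Hence
\[
\pi\ell(\alpha)=\tr[\arctan U-\arctan V],
\]
where $U:=\alpha N+WQ$ and $V:=\alpha N-WQ$. Let $s_j$ and $t_l$ be the eigenvalues of $U$ and $V$. Fix orthonormal eigenbases, and let $p_{jl}$ be the squared modulus of the inner product of the corresponding eigenvectors. Then $\tr[\phi(U)\psi(V)]=\sum_{j,l}p_{jl}\phi(s_j)\psi(t_l)$ for all functions $\phi,\psi$. Since $2\alpha N=U+V$,
\begin{align*}
2\pi\alpha\ell'(\alpha)&=\tr\big[(U+V)\big((I+U^2)^{-1}-(I+V^2)^{-1}\big)\big]\\
&=-\sum_{j,l}p_{jl}(s_j-t_l)\frac{(s_j+t_l)^2}{(1+s_j^2)(1+t_l^2)} .
\end{align*}
The fraction equals $\sin^2(\arctan s_j+\arctan t_l)$. In terms of the Cayley transform $c(s):=(1+\imath s)/(1-\imath s)$, this is $\frac12(1-\re[c(s_j)c(t_l)])$. Consequently,
\begin{align*}
4\pi\alpha\ell'(\alpha)&=-\re\,\tr\big[(U-V)-c(U)(U-V)c(V)\big]\\
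&=-W\big\|\big(I-c(V)c(U)\big)Q^{1/2}\big\|_F^2,
\end{align*}
where we used that $U-V=2WQ$ and that $c(V)c(U)$ is unitary. The right-hand side vanishes only if $c(U)=c(V)^{-1}=c(-V)$, that is, only if $2\alpha N=U+V=0$. So $\ell'(\alpha)<0$ for $\alpha>0$.
\end{proof}

The energy of the state itself behaves differently. Let
\[
\eta(\alpha):=E_{\alpha\bar S}(\real\setminus[-W,W])
\]
be its high-frequency part. For isotropic noise, Corollary~\ref{cor:ext} gives $\eta(\alpha)>\eta(0)$ for $\alpha>0$. The next result describes what can happen between two positive values of $\alpha$.

\begin{theorem}{\em\bfseries(Sharp lower bound along a ray)}\label{thm:back}
Fix $W>0$. The following hold:
\begin{enumerate}
\item For any $\Sigma,\Sigma_w\succ0$, $\bar S\neq 0$ and $0<\alpha<\beta$,
\[
\eta(\beta)\ge\max\Big\{\frac\alpha\beta,\frac{v_n}{v_1}\Big\}\,\eta(\alpha).
\]
In particular, $\alpha\eta(\alpha)$ is nondecreasing.
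\item Let $0<a<b$, and let $h\colon[a,b]\to(0,\infty)$ be continuous with $\alpha h(\alpha)$ nondecreasing. For every $\varepsilon>0$ there are $n$, $\Sigma$, $\bar S$ and an isotropic $\Sigma_w$ such that $|\eta-h|<\varepsilon$ on $[a,b]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\rho:=\beta/\alpha>1$. Since $\rho^2(I+\rho^2H^2)^{-1}\succeq(I+H^2)^{-1}$, \eqref{eq:pencil} gives $\rho^2\Phi_{\beta\bar S}(\rho\omega)\succeq\Phi_{\alpha\bar S}(\omega)$. Discarding the frequencies between $W$ and $\rho W$ and changing variable,
\[
\eta(\beta)\ge\frac{\rho}{2\pi}\int_{|\omega|>W}\tr[\Phi_{\beta\bar S}(\rho\omega)]\,\dd\omega\ge\frac{\eta(\alpha)}\rho .
\]
Moreover, \eqref{eq:G} and Theorem~\ref{thm:white} give
\[
\eta(\beta)\ge v_n(n-\ell(\beta))\ge v_n(n-\ell(\alpha))\ge\frac{v_n}{v_1}\eta(\alpha).
\]
This proves point 1).

For point 2), let $\mathcal C$ be the uniform closure on $[a,b]$ of the functions $\eta$ produced by networks with isotropic noise. Scaling $\Sigma$, $\Sigma_w$ and $\bar S$ by a common positive factor leaves $A$ unchanged and scales $\eta$. So $\mathcal C$ is invariant under positive scaling. We show that $h\in\mathcal C$ in three steps.

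\emph{Step 1: nilpotent limits.} Let $M\ne0$ be a real nilpotent $n\times n$ matrix. We claim that $\mathcal C$ contains
\begin{equation}\label{eq:etaM}
\eta_M(\alpha):=\frac1{\pi\alpha}\int_0^{\alpha/W}\|(I+\imath sM)^{-1}\|_F^2\,\dd s .
\end{equation}
Write $M=VJV^{-1}$, with $V$ real and $J$ in upper Jordan form. For $\delta>0$ let $\Delta:=\diag(\delta^{-n},\delta^{1-n},\dots,\delta^{-1})$. Since $\Delta_{j+1,j+1}=\delta\Delta_{jj}$, the matrix $(J-\delta J^\top)\Delta$ is skew-symmetric. Choose
\[
\Sigma_w=I,\quad\Sigma=V\Delta V^\top,\quad\bar S=V(J-\delta J^\top)\Delta V^\top .
\]
As $\delta\to0$, we have $\Sigma^{-1}\to0$ and $\bar S\Sigma^{-1}\to M$. Hence $A\to\alpha M$ uniformly for $\alpha\in[a,b]$. The function $\tr[\Phi_S]$ is even, and the substitution $t=1/\omega$ gives
\[
\eta(\alpha)=\frac1\pi\int_0^{1/W}\|(I+\imath tA)^{-1}\|_F^2\,\dd t .
\]
The matrix $I+\imath t\alpha M$ is invertible on the compact set $[0,1/W]\times[a,b]$. Therefore $\eta\to\eta_M$ uniformly.

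\emph{Step 2: feedforward chains.} Let $p$ be a nonzero odd real polynomial. Choose $m\ge2$ and real $c_0,\dots,c_m$, with $c_j=0$ for odd $j$, such that $\sum_jc_j(-\imath s)^{j+1}=-\imath p(s)$. On the nodes $0,1,\dots,m+1$, and for $L>0$, define $M$ by
\begin{align*}
M_{1,0}&=L, & M_{j+1,j}&=1\quad(1\le j<m),\\
M_{m+1,0}&=L^2c_0, & M_{m+1,j}&=Lc_j\quad(1\le j\le m),
\end{align*}
all other entries being zero. This matrix is strictly lower triangular. Summing over paths, the $(m+1,0)$ entry of $(I+\imath sM)^{-1}$ is $-\imath L^2p(s)$. All other entries are $O(L)$ as $L\to\infty$, uniformly for bounded $s$. Thus $L^{-4}\eta_M$ converges uniformly to
\begin{equation}\label{eq:etap}
\frac1{\pi\alpha}\int_0^{\alpha/W}p(s)^2\,\dd s ,
\end{equation}
which therefore belongs to $\mathcal C$.

\emph{Step 3: density.} Odd polynomials are dense in $L^2(0,b/W)$, so \eqref{eq:etap} belongs to $\mathcal C$ for every real $p$ in this space. Extend $\alpha h(\alpha)$ to $[0,b]$ by setting it equal to $\alpha h(a)$ on $[0,a]$. The extension is continuous, nondecreasing and zero at the origin. Its piecewise linear interpolants converge to it uniformly, and each has the form $\frac1\pi\int_0^{\alpha/W}p^2$ for a step function $p$. Dividing by $\alpha\ge a$ shows that $h\in\mathcal C$.
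\end{proof}

The choice $h(\alpha)=1/\alpha$ shows that the factor $\alpha/\beta$ in point 1) is optimal. A decrease already occurs with four nodes.

\begin{example}{\em\bfseries(4-dimensional system)}
In Step 2 take $W=1$, $m=2$, $c_0=c_2=1$ and $L=10$. The integrand in \eqref{eq:etaM} is $4+201s^2+200s^4+10^4s^2(1-s^2)^2$, so
\[
\pi\eta_M(\alpha)=4+67\alpha^2+40\alpha^4+10^4\Big(\frac{\alpha^2}3-\frac{2\alpha^4}5+\frac{\alpha^6}7\Big).
\]
This exceeds $917$ at $\alpha=3/4$ and is below $873$ at $\alpha=1$. For small $\delta$, the network of Step 1 thus has $\eta(1)<\eta(3/4)$. The cause is destructive interference between the two paths from node $0$ to node $3$. It creates a notch near $\omega=\alpha$, which reaches the cutoff as $\alpha$ grows.\exampleend
\end{example}

These examples are consistent with \cite[Thm.~4]{casti}, which compares $\alpha=0$ with $\alpha\to\infty$, but they rule out a monotone version of it. In our construction the high band carries only a small fraction of the total energy. Also, by point 1), a large relative drop requires an ill-conditioned $\Sigma$.

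\section{Concluding remarks}

For isotropic noise and prescribed FC, the reversible network has the most concentrated spectrum. It has strictly more power than any other network below the frequency $d_1/\sqrt3$, and its central band holds more energy than any other network can place in a set of the same measure. The comparison between two nonzero multiples of the same $S$ is weaker. It is monotone after whitening, while the high-frequency energy of the state itself can decay at a rate arbitrarily close to $1/\alpha$, and no faster.

Two quantitative questions remain open. One is the best constant in \eqref{eq:iso} for anisotropic noise and $\Omega=[-W,W]$, which lies in $(1,\pi]$ by Remark~\ref{rmk:old} and Example~\ref{ex:aniso}. The other is the largest possible drop of $\eta$ for a given dimension or a given condition number of $\Sigma$. We do not claim that the factor $v_n/v_1$ in Theorem~\ref{thm:back} is optimal.

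\end{document}
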